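# Cooperation Can Destabilize Riemannian Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion adaptation owes its low cost to two approximations. One tangent-space step replaces the Fréchet mean of the neighbors, and a retraction replaces the exponential map. We ask whether a network that uses them is stable whenever its agents are stable alone. For covariance estimation the answer is no, however small the step sizes. With Gaussian data, $K$ agents and step size $\mu$, geodesic averaging is always stable, and an error above $R$ has long-run probability $\exp(-(1+o(1))K\log^2R/(4\mu))$. On every connected network with $K\ge3$, the tangent-space step makes this tail at least a power law, and the retracted step makes the error diverge almost surely. An arbitrarily small contamination of the data keeps every isolated agent stable, yet leaves the tangent-space algorithm with no steady state for any step sizes.

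## 1. Introduction

Consider $K$ agents that fit a common covariance matrix to their data streams by solving

$$\min_{S\in\mathcal S_n^{++}}\ \frac1K\sum_{k=1}^K\mathbb E\{\log\det S+x_k^TS^{-1}x_k\}\tag{1}$$

over the symmetric positive definite (SPD) matrices. Up to scaling, this is the Gaussian mixture problem of Wang, Borsoi, Richard and Sayed (2025) with one component and known mean. It is geodesically convex, with solution $S^*=\frac1K\sum_k\mathbb E\,x_kx_k^T$.

In their algorithm, each agent takes a stochastic gradient step and then averages with its neighbors in its own tangent space. They find experimentally that this performs almost identically to an earlier method with an inner optimization loop. Their implementation also replaces the exponential map by a retraction, whose analysis they leave open.

Diffusion is used largely for its stability. In Euclidean least-mean-squares estimation, a diffusion network is stable in the mean whenever each agent is (Tu & Sayed, 2012). **Does this property survive the two approximations?** An analysis that confines the iterates to a compact set cannot tell. We study (1) on the whole manifold and obtain three results.

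1. **Geodesic averaging is unconditionally stable.** With the Fréchet mean, or a closed-form sequential substitute, all moments of the error stay bounded for all step sizes. For Gaussian data we find the exact tail exponent. On the logarithmic scale, cooperation raises the probability of a large error to the power $K$ (Theorem 5.9).

2. **The tangent-space step creates heavy tails.** For $n\ge2$ and $K\ge3$, all moments above an explicit order, independent of $\mu$, become infinite. A steady state can fail to exist for Gaussian data, and none ever exists for slightly contaminated Gaussian data (Theorem 5.10, Corollary 5.11).

3. **The retracted step diverges.** For $K\ge3$, the error tends to infinity almost surely from every initial state (Theorem 5.12).

## 2. Related work

**Decentralized learning in Euclidean spaces:** The closest work is by Gürbüzbalaban et al. (2022), who compare the tails of decentralized and disconnected stochastic gradient descent. There both tails are power laws, and the network shifts the index, favorably when the step size is small. Here the network changes the type of the tail and can destroy the stationary law, at every step size. Instability triggered by rare samples is also known for explicit discretizations of Langevin diffusions (Roberts & Tweedie, 1996).

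**Stochastic optimization on manifolds:** Durmus et al. (2021) prove ergodicity for one agent without a compactness assumption. They require a small step size and noise with a density on the tangent space, which fails in (1) for $n\ge2$. Hosseini & Sra (2017) obtain bounded iterates for a penalized mixture likelihood with the Euclidean retraction.

**Decentralized optimization on manifolds:** The tangent-space step goes back to Tron et al. (2013). Chen & Sun (2024) prove linear contraction for it, with a step size tied to the diameter of the domain, and for the Fréchet mean. They obtain the same regret bound for both. Sahinoglu & Shahrampour (2025) and Nguyen & Uribe (2026a) extend the tangent-space analysis to bounded curvature. Nguyen & Uribe (2026b) do so for the Fréchet mean and observe that one tangent-space step can leave the domain. These guarantees all assume a bounded domain. To our knowledge, the long-run behavior without that assumption has not been determined for any of these rules.

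## 3. Background

We use the affine-invariant metric, with distance $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. For $V=X^{-1/2}\xi X^{-1/2}$, the exponential map and the retraction used by Wang et al. (2025, Eq. 94) send $\xi$ to

$$X^{1/2}e^VX^{1/2}\quad\text{and}\quad X^{1/2}r(V)X^{1/2},\qquad r(V)=I+V+\tfrac12V^2\succeq\tfrac12I.$$

The geodesic from $X$ to $Y$ is $X\#_sY=X^{1/2}(X^{-1/2}YX^{-1/2})^sX^{1/2}$.

We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the operator norm, and $\Pi=I-e_1e_1^T$. In matrix inequalities, scalars stand for multiples of $I$. The positive constants $c,C$ may change from line to line, and $f\asymp f'$ means $cf'\le f\le Cf'$.

## 4. Algorithm development

The stochastic Riemannian gradient of (1) is $S-xx^T$. The **adaptation step** is therefore

$$\Phi_{k,t}=e^{-\nu}\big(S_{k,t-1}+g(q_{k,t})\,x_{k,t}x_{k,t}^T\big),\qquad q_{k,t}=x_{k,t}^TS_{k,t-1}^{-1}x_{k,t}.\tag{2}$$

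It has two versions:

- *Exact*, for any $\mu>0$: $\nu=\mu$ and $g(q)=(e^{\mu q}-1)/q$.
- *Retracted*, for $0<\mu<1$: $e^{-\nu}=r(-\mu)$ and $g(q)=(\mu-\mu^2+\mu^2q/2)/r(-\mu)$.

In both, $\nu>0$ and $0<g(0)\le g(q)\le2\mu e^{\mu q}$.

Given left-stochastic weights $c_{\ell k}$ and a step size $\alpha\in(0,1]$, put $a_{\ell k}=\alpha c_{\ell k}$ for $\ell\ne k$ and $a_{kk}=1-\sum_{\ell\ne k}a_{\ell k}$. Omitting the time index, let

$$V_k=\sum_\ell a_{\ell k}\log\big(\Phi_k^{-1/2}\Phi_\ell\Phi_k^{-1/2}\big).$$

We compare three **combination steps**:

- **(G) Geodesic:** $S_k$ is the Fréchet mean $\arg\min_S\sum_\ell a_{\ell k}d^2(S,\Phi_\ell)$, or the sequential mean defined below.
- **(T) Tangent:** $S_k=\Phi_k^{1/2}e^{V_k}\Phi_k^{1/2}$.
- **(R) Retracted:** $S_k=\Phi_k^{1/2}r(V_k)\Phi_k^{1/2}$.

The sequential mean is the weighted form of the inductive mean of Sturm (2003). List the indices $\ell_1,\ell_2,\dots$ with $a_{\ell_ik}>0$ and start from $Y=\Phi_{\ell_1}$. Then successively replace $Y$ by $Y\#_s\Phi_{\ell_i}$, where $s=a_{\ell_ik}/(a_{\ell_1k}+\dots+a_{\ell_ik})$. Like (T), this costs $O(n^3)$ per neighbor and has no inner loop. Pairwise geodesic averaging of covariances appears in Bonnabel (2013).

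Algorithm 1 of Wang et al. (2025) is exact adaptation with (T). Their implementation is retracted adaptation with (R). For $K=1$ all three rules are the identity, so results for (G) include isolated agents.

## 5. Theoretical analysis

The state $\boldsymbol S_t=(S_{1,t},\dots,S_{K,t})$ is a Markov chain, started at any deterministic point. A *steady state* is an invariant probability measure. The error is

$$D_t=\max_kd(S_{k,t},S^*).$$

The mean square deviation (MSD), $\frac1K\sum_k\mathbb E\,d^2(S_{k,t},S^*)$, lies between $\mathbb ED_t^2/K$ and $\mathbb ED_t^2$.

### 5.1. Assumptions and auxiliary results

Both assumptions hold throughout.

**Assumption 5.1 (Network).** The graph is undirected and connected. We have $a_{\ell k}>0$ exactly when $\ell=k$ or $\ell$ and $k$ are neighbors.

Thus $A=[a_{\ell k}]$ has a Perron vector $p>0$ with $Ap=p$ and $\sum_kp_k=1$. Also $w=\min_{\ell,k}[A^K]_{\ell k}>0$. Since the columns of $A$ sum to one, all entries of $A^i$ are at least $w$ for $i\ge K$. Define

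$$a_*=\max_{j,k\text{ neighbors}}\ \sum_{\ell\ne j,k}a_{\ell k},$$

which is positive when $K\ge3$.

**Assumption 5.2 (Data).** The samples are independent across agents and i.i.d. in time. Each has a positive density, and $\mathbb Ee^{c|x_k|^2}<\infty$ for some $c>0$.

Two cases are of special interest. The data are *Gaussian* if $x_k\sim\mathcal N(0,\Sigma_k)$ with $\Sigma_k\succ0$. They are *contaminated* if each Gaussian sample is replaced, with a fixed probability $\varepsilon_0\in(0,1)$, by a draw from

$$\mathcal N(0,\omega_i\omega_i^T+\sigma^2I).\tag{3}$$

Here $\omega_1,\dots,\omega_{2n-1}$ are fixed unit vectors, any $n$ of which are linearly independent. For each draw, $i$ is uniform and, independently, $\log(1/\sigma)$ has density $(1+s)^{-2}$ on $[0,\infty)$. Both cases satisfy Assumption 5.2.

**Lemma 5.3** (Bhatia, 2007; Lawson & Lim, 2011). *The matrix logarithm is monotone for $\preceq$. Both means in (G) are continuous, are monotone for $\preceq$ in each argument, and commute with congruences. They equal $\prod_\ell\Phi_\ell^{a_{\ell k}}$ for commuting arguments, and always have determinant $\prod_\ell(\det\Phi_\ell)^{a_{\ell k}}$.*

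In particular, (G) preserves any common upper or lower bound on its arguments. Taking the trace of $V_k$ shows that (T) obeys the same determinant formula. So, for exact adaptation with (G) or (T), the quantity $h_t=\sum_kp_k\log\det S_{k,t}$ satisfies

$$h_t=h_{t-1}-\mu n+\mu\sum_kp_kq_{k,t},\qquad |h_t-\log\det S^*|\le\sqrt n\,D_t.\tag{4}$$

An estimate with a tiny eigenvalue thus causes a large jump in $h_t$, which is undone at speed at most $\mu n$.

### 5.2. Preliminary lemmas

We first show that under (G), one agent's sample protects every agent from small eigenvalues. For $M\succ0$ and $\kappa=v^TM^{-1}v$, put

$$M[v]=M+\frac{(1+\kappa)^w-1}{\kappa}\,vv^T.$$

Then $M\preceq M[v]\preceq M+vv^T$ and $\det M[v]=(1+\kappa)^w\det M$.

**Lemma 5.4.** *Use (G). Suppose $S_{\ell,s-1}\succeq M$ for all $\ell$, and $vv^T\preceq g(0)x_{j,s}x_{j,s}^T$ for some $j$. Then $S_{k,s-1+i}\succeq e^{-\nu i}M[v]$ for all $k$ and all $i\ge K$.*

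*Proof.* Appendix A.1. □

**Lemma 5.5.** *Use (G), and let $m_t=\max_k\log\|S_{k,t}^{-1}\|$. Then $\sup_t\Pr\{m_t>L\}$ decays faster than any exponential in $L$. For Gaussian data it is at most $\exp(-(1-o(1))KL^2/(4\nu))$.*

*Proof.* Appendix A.2. □

In contrast, (T) can produce a tiny eigenvalue from inputs that are uniformly bounded below. This happens when two neighbors receive large, nearly parallel samples.

**Lemma 5.6.** *Use exact adaptation and (T), with $n\ge2$ and $K\ge3$. Let $j,k$ attain $a_*$, and let the current state lie in a compact set $\mathcal U$. Suppose the samples satisfy*

$$\mu q_j,\ \mu q_k\in[b,b+1],\qquad\angle(x_j,x_k)\in[e^{-b/2},2e^{-b/2}],\qquad|x_\ell|\le1\ \ (\ell\ne j,k).\tag{5}$$

*For large $b$, the next estimate of agent $k$ satisfies $\|(S_k')^{-1}\|\ge c\,e^{a_*b}/b^2$, uniformly over $\mathcal U$.*

*Proof.* Appendix A.3. □

Comparing this gain with the probability of (5) leads to the exponent

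$$\theta_*=\frac{n-1}{2a_*}\ \text{ for Gaussian data},\qquad\theta_*=0\ \text{ for contaminated data}.\tag{6}$$

Let $F_0$ be the one-step map of the state when all samples are zero.

**Lemma 5.7.** *Use exact adaptation and (T), with $n\ge2$, $K\ge3$, and Gaussian or contaminated data. For every state $\boldsymbol S$ and every $\theta>\theta_*$, some iterate $F_0^{t_0}(\boldsymbol S)$ has a compact neighborhood $\mathcal U$ such that, for all large $R$,*

$$\inf_{\boldsymbol S_0\in\mathcal U}\Pr\{h_2\ge R\}\ge R^{-\theta}.$$

*Proof.* Appendix A.4. □

Rule (R) fails for another reason. Since $r(v)$ is large for very negative $v$, an agent far above its neighbors moves further up. The next lemma turns this into a trap.

**Lemma 5.8.** *Use (R), and suppose some agent $o$ has $p_o<1/2$. There are constants $\epsilon,q_0,\tau_0>0$ and numbers $\delta_k>0$ for $k\ne o$ with the following property. Set $\delta_o=0$ and*

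$$\mathcal T_\tau=\big\{\boldsymbol\Phi:\ e^{(1-\epsilon)\tau\delta_k}\Phi_k\preceq\Phi_o\preceq e^{(1+\epsilon)\tau\delta_k}\Phi_k\ \text{ for all }k\ne o\big\}.$$

*If $\tau\ge\tau_0$ and $\boldsymbol\Phi_t\in\mathcal T_\tau$, then $c\tau^2\Phi_{k,t}\preceq S_{k,t}\preceq C\tau^2\Phi_{k,t}$ for all $k$. If also $\max_kq_{k,t+1}\le q_0$, then $\boldsymbol\Phi_{t+1}\in\mathcal T_{\tau+1}$.*

*Proof.* Appendix A.5. □

### 5.3. Stability of geodesic combination

**Theorem 5.9.** *Use (G) with either adaptation step. Then $\sup_t\mathbb ED_t^\beta<\infty$ for every $\beta>0$, and a steady state exists. For exact adaptation and Gaussian data, both $\sup_t\Pr\{D_t>R\}$ and $\liminf_t\Pr\{D_t>R\}$ equal*

$$\exp\Big(-(1+o(1))\frac{K\log^2R}{4\mu}\Big)\qquad(R\to\infty).\tag{7}$$

*Proof.* Appendix B.1. □

The exponent does not depend on the topology, the weights, the dimension or the local covariances.

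### 5.4. Heavy tails under tangent combination

**Theorem 5.10.** *Use exact adaptation and (T), with $n\ge2$, $K\ge3$, and Gaussian or contaminated data. Let $\theta_*$ be as in (6). For every $\mu>0$:*

1. *If $\beta>\theta_*$, then $\mathbb ED_t^\beta=\infty$ for all sufficiently large $t$.*
2. *If $\pi$ is a steady state and $\theta>\theta_*$, then $\pi\{D>R\}\ge cR^{1-\theta}$ for large $R$. In particular, its MSD is infinite when $\theta_*<3$.*
3. *If $\theta_*<1$, there is no steady state. Moreover, almost surely, $\frac1t\#\{s\le t:D_s\le R\}\to0$ for every $R$.*

*Proof.* Appendix B.2. □

The conditions $n\ge2$ and $K\ge3$ are necessary, because (T) coincides with (G) when $n=1$ or $K\le2$. For contaminated data, the two theorems give the following.

**Corollary 5.11.** *Let $n\ge2$. Arbitrarily close to $\mathcal N(0,I)$ in total variation there is a sub-Gaussian data law with a density for which the following holds at all step sizes. An isolated agent has a steady state and bounded error moments of all orders. No connected network of three or more such agents running exact adaptation with (T) has a steady state.*

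### 5.5. Divergence under retracted combination

**Theorem 5.12.** *Use (R) with either adaptation step and any $n\ge1$. Suppose $\min_kp_k<1/2$, as always holds when $K\ge3$. Then $D_t\to\infty$ almost surely. With positive probability, every eigenvalue of every $S_{k,t}$ grows as $(t!)^2e^{O(t)}$.*

*Proof.* Appendix B.3. □

By Theorem 5.9, using the same retraction only in the adaptation step, with (G), preserves stability.

## 6. Examples and applications

Let all agents observe the same Gaussian law and use exact adaptation with (T).

**Three agents on a path:** Metropolis weights give $a_*=\alpha/3$. For $n=2$ and $\alpha>3/4$ we have $\theta_*<2$. The MSD is then infinite from some finite time on, for every $\mu$.

**A complete graph:** With $K=20$, uniform weights and $\alpha=0.8$, we have $a_*=0.72$. For $n=2$ no steady state exists. For $3\le n\le5$, no steady state has finite MSD.

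In both examples, switching to the sequential mean makes all moments bounded, with the same communication.

## 7. Conclusions

The three combination rules are close when the agents are close, but their long-run behavior differs in kind. Geodesic averaging makes large errors rarer than for an isolated agent. The tangent-space step makes them at least polynomially likely, and the retracted step makes them certain. Smaller step sizes remove neither effect, while the closed-form sequential mean removes both. Appendix C states the limits of these results.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Bhatia, R. *Positive Definite Matrices*. Princeton University Press, 2007.
- Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Autom. Control*, 2013.
- Chen, H., Sun, Q. Decentralized online Riemannian optimization with dynamic environments. arXiv:2410.05128, 2024.
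- Durmus, A., Jiménez, P., Moulines, É., Said, S. On Riemannian stochastic approximation schemes with fixed step-size. arXiv:2102.07586, 2021.
- Gürbüzbalaban, M., Hu, Y., Şimşekli, U., Yuan, K., Zhu, L. Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689, 2022.
- Hosseini, R., Sra, S. An alternative to EM for Gaussian mixture models: batch and stochastic Riemannian optimization. arXiv:1706.03267, 2017.
- Lawson, J., Lim, Y. Monotonic properties of the least squares mean. *Math. Ann.*, 2011.
- Nguyen, D. T., Uribe, C. A. Intrinsic decentralized stochastic Riemannian optimization on manifolds with bounded sectional curvature. arXiv:2603.17096, 2026a.
- Nguyen, D. T., Uribe, C. A. On the finite-time analysis of intrinsic decentralized Riemannian optimization. arXiv:2612.47449, 2026b.
- Roberts, G. O., Tweedie, R. L. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.
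- Sahinoglu, E., Shahrampour, S. Decentralized online Riemannian optimization beyond Hadamard manifolds. arXiv:2509.07779, 2025.
- Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
- Tron, R., Afsari, B., Vidal, R. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Autom. Control*, 2013.
- Tu, S.-Y., Sayed, A. H. Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks. *IEEE Trans. Signal Process.*, 2012.
- Wang, X., Borsoi, R., Richard, C., Sayed, A. H. Riemannian diffusion adaptation for distributed optimization on manifolds. *ICML*, 2025.

## A. Proofs of the lemmas

### A.1. Lemma 5.4

Let $Y=I+M^{-1/2}vv^TM^{-1/2}$. By (2), $\Phi_{j,s}\succeq e^{-\nu}M^{1/2}YM^{1/2}$, and $\Phi_{\ell,t}\succeq e^{-\nu}S_{\ell,t-1}$ for all $\ell,t$. Powers of $Y$ commute, so Lemma 5.3 and induction on $i\ge1$ give

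$$S_{k,s-1+i}\succeq e^{-\nu i}M^{1/2}\,Y^{[A^i]_{jk}}\,M^{1/2}.$$

For $i\ge K$ the exponent is at least $w$. Since $Y\succeq I$ and $M^{1/2}Y^wM^{1/2}=M[v]$, the claim follows.

### A.2. Lemma 5.5

Rescaling the data and the state shifts $m_t$ by a constant, so we may assume $m_0\le0$. Then $m_t\le\nu t$. Put $\hat x=x/\max(1,|x|)$ and

$$\psi(\rho)=\max_k\sup_{|u|=1}\Pr\{|u^T\hat x_k|\le\rho\}.$$

These probabilities are upper semicontinuous in $u$ and decrease to zero as $\rho\downarrow0$. By Dini's theorem, $\psi(\rho)\to0$. For Gaussian data $\psi(\rho)\le C\rho$, since this bound holds for both $x$ and $x/|x|$.

Fix $\eta\in(0,1)$, let $L$ be large, and set $T=\lfloor L/\nu\rfloor$. Let $\varphi(L)$ be the supremum, over initial states with $m_0\le2L$, of $\Pr\{m_T>L\}$. We bound it by a determinant count like the rare-switching argument of Abbasi-Yadkori et al. (2011). Define

$$\tilde S_{k,s}=e^{-\nu(T-s)}S_{k,s},\qquad v_{k,s}=\sqrt{g(0)}\,e^{-\nu(T-s+1)/2}\,\hat x_{k,s}.$$

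A common lower bound on the $\tilde S_{k,s}$ remains valid at later times. Start with the bound $N=e^{-3L}I$ at $s=1$, and proceed as follows while $s\le T$.

- If $v_{k,s}^TN^{-1}v_{k,s}\le e^{\eta L}$ for all $k$, call $s$ *quiet* and go to $s+1$.
- Otherwise replace $N$ by $N[v_{k,s}]$ for the first violating $k$, and go to $s+K$.

By Lemma 5.4, on arrival at time $s$ we have $N\preceq\tilde S_{k,s-1}$ for all $k$. Each replacement multiplies $\det N$ by at least $e^{w\eta L}$, while $N\preceq(1+g(0)/\nu)I$ throughout. For large $L$ there are thus at most $4n/(w\eta)$ replacements. All but at most $J=\lceil4nK/(w\eta)\rceil$ times are therefore quiet.

Let $u_s$ be a unit eigenvector for the smallest eigenvalue of the matrix $N$ held just before time $s$, chosen measurably. It depends only on earlier samples. Suppose $m_T>L$ and $s$ is quiet. Then $N\preceq S_{k,T}$ for all $k$, so $u_s^TNu_s<e^{-L}$. Cauchy–Schwarz gives $|u_s^Tv_{k,s}|^2\le e^{-(1-\eta)L}$, that is,

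$$|u_s^T\hat x_{k,s}|\le\rho_s:=g(0)^{-1/2}e^{[\nu(T-s+1)-(1-\eta)L]/2}\quad\text{for all }k.$$

A union bound over the set $\mathcal I$ of non-quiet times, followed by successive conditioning, yields

$$\varphi(L)\le(T+1)^J\max_{|\mathcal I|\le J}\ \prod_{s\in\{1,\dots,T\}\setminus\mathcal I}\psi(\rho_s)^K.$$

With $\eta=1/2$, the last $\lfloor L/(4\nu)\rfloor$ times have $\rho_s\le Ce^{-L/8}$. Hence $\varphi$ decays faster than any exponential. For Gaussian data, using $\psi(\rho)\le\min(1,C\rho)$,

$$\log\varphi(L)\le-\frac K2\sum_{i=1}^T\big((1-\eta)L-\nu i\big)_++O(L)=-\frac{K(1-\eta)^2L^2}{4\nu}+O(L).$$

Finally, $\Pr\{m_t>L\}$ is zero for $t<T$. For $t\ge T$ it is at most $\varphi(L)+\Pr\{m_{t-T}>2L\}$ by the Markov property. Iterating gives $\Pr\{m_t>L\}\le\sum_{i\ge0}\varphi(2^iL)$. Since $\eta$ is arbitrary, both claims follow.

### A.3. Lemma 5.6

Choose $G$ with $GG^T=e^{-\mu}S_k$ and $G^{-1}x_k$ a positive multiple of $e_1$. Both $G$ and $G^{-1}$ are bounded over $\mathcal U$. Let $E=\operatorname{diag}(e^{\mu q_k/2},1,\dots,1)$ and $F=GE$. Then $\Phi_k=FF^T$, so $F$ equals $\Phi_k^{1/2}$ times an orthogonal matrix. Hence

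$$S_k'=Fe^VF^T,\qquad V=\sum_{\ell\ne k}a_{\ell k}\log Y_\ell,\qquad Y_\ell=F^{-1}\Phi_\ell F^{-T}.$$

*Agents $\ell\ne j,k$.* Here $Y_\ell=E^{-1}XE^{-1}=\Pi X\Pi+O(e^{-b/2})$, with $X$ in a compact subset of $\mathcal S_n^{++}$. So $n-1$ eigenvalues of $Y_\ell$ are $\asymp1$. By the determinant, the remaining one is $\asymp e^{-b}$. By the spectral gap, its unit eigenvector is $e_1+O(e^{-b/2})$. Therefore

$$\log Y_\ell=-b\,e_1e_1^T+O(1),\qquad\Pi(\log Y_\ell)e_1=O(be^{-b/2}).$$

*Agent $j$.* Here $Y_j=\Pi X\Pi+zz^T+O(e^{-b/2})$, with $X$ again in a compact subset of $\mathcal S_n^{++}$ and

$$z=\sqrt{e^{-\mu}g(q_j)}\;E^{-1}G^{-1}x_j.$$

By (5), $g(q_j)|x_j|^2\asymp e^b$, and $G^{-1}x_j$ makes an angle $\asymp e^{-b/2}$ with $e_1$. Thus $|e_1^Tz|\asymp1$ and $|\Pi z|\asymp1$. The matrices $\Pi X\Pi+zz^T$ therefore lie in a compact family of SPD matrices, none of which has $e_1$ as an eigenvector. Their logarithms do not have it as an eigenvector either. By compactness, for large $b$,

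$$\log Y_j=O(1),\qquad|\Pi(\log Y_j)e_1|\ge c.$$

Summing gives $V=-a_*b\,e_1e_1^T+O(1)$ and $|\Pi Ve_1|\ge c$. Let $y$ be a unit eigenvector for the smallest eigenvalue $\lambda$ of $V$, so $\lambda\le-a_*b+C$. The identity

$$(e_1^Ty)\,\Pi Ve_1=\lambda\Pi y-\Pi V\Pi y$$

gives $c|e_1^Ty|\le Cb|\Pi y|$, and hence $|\Pi y|\ge c/b$. Finally,

$$\|G^T(S_k')^{-1}G\|=\|E^{-1}e^{-V}E^{-1}\|\ge e^{-\lambda}|\Pi y|^2\ge c\,e^{a_*b}/b^2.$$

### A.4. Lemma 5.7

Let $j,k$ attain $a_*$, and fix $\epsilon\in(0,1/2)$. Each application of $F_0$ lowers $\max_\ell\log\det S_\ell$ by at least $\mu n$. So $\|S_j^{-1}\|$ and $\|S_k^{-1}\|$ tend to infinity along the orbit.

There is $c>0$ such that each unit vector $u$ has $|u^T\omega_i|<c$ for at most $n-1$ indices $i$. Apply this to top eigenvectors of $S_j^{-1}$ and $S_k^{-1}$. Among the $2n-1$ indices, one is exceptional for neither. We can thus choose $t_0$, $i$, a compact neighborhood $\mathcal U$ of $F_0^{t_0}(\boldsymbol S)$, and a spherical cap $\Omega$ around $\omega_i$ such that

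$$\mu\,\omega^TS_\ell^{-1}\omega\ge1/\epsilon\qquad\text{on }\mathcal U,\text{ for }\omega\in\Omega\text{ and }\ell=j,k.$$

Consider the pairs $(x_j,x_k)$ satisfying (5) with $\angle(x_k,\omega_i)\le\rho$, where $\rho$ is at most half the radius of $\Omega$. For large $b$, both directions lie in $\Omega$. On each such ray, the condition $\mu q\in[b,b+1]$ selects a segment on which $|x|^2\le\epsilon(b+1)\le b$. Its radial measure $\int s^{n-1}ds$ is at least $c$, because $n\ge2$ and $\mathcal U$ is compact. These pairs therefore fill a volume of at least $c\rho^{n-1}e^{-(n-1)b/2}$. The conditions on the other agents have a fixed positive probability.

*Gaussian data.* Take $\rho$ fixed. The joint density of the pair is at least $ce^{-\gamma\epsilon b}$, where $\gamma=\max_\ell\|\Sigma_\ell^{-1}\|$. So (5) has probability at least $c\,e^{-((n-1)/2+\gamma\epsilon)b}$.

*Contaminated data.* Take $\rho=e^{-b/2}$ and put $\sigma_b=\sqrt b\,e^{-b/2}$. Both samples lie within $3\sigma_b$ of the line $\mathbb R\omega_i$. The components of (3) with this index $i$ and $\sigma\in[\sigma_b,e\sigma_b]$ have total weight at least $c/b^2$. At the samples considered, each has density at least $c\,\sigma_b^{-(n-1)}e^{-\epsilon b/2}$. So (5) has probability at least $c\,b^{-n-3}e^{-\epsilon b}$.

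On (5), Lemma 5.6 gives $\|S_{k,1}^{-1}\|\ge ce^{a_*b}/b^2$. The function $\psi$ of Appendix A.2 vanishes at $0^+$, so $q_{k,2}\ge c\|S_{k,1}^{-1}\|$ with conditional probability at least $1/2$. By (4), we then have $h_2\ge ce^{a_*b}/b^2-C$.

For $b=(1+\epsilon)(\log R)/a_*$ and large $R$, this exceeds $R$. The probability obtained is at least $R^{-\theta_*-O(\epsilon)}$, where the implied constant does not depend on $\epsilon$. Taking $\epsilon$ small proves the lemma.

### A.5. Lemma 5.8

**The profile.** For $\delta\in\mathbb R^K$ with $\delta_o=0$, write $\gamma_k=\delta_k-\sum_\ell a_{\ell k}\delta_\ell$. Since $Ap=p$, we have $\sum_kp_k\gamma_k=0$. For $\xi>0$, consider the system

$$\gamma_k=\xi e^{-\delta_k/2}\qquad(k\ne o).\tag{8}$$

Let $\mathcal L$ be $I-A^T$ with row and column $o$ removed. By connectedness, it has an entrywise nonnegative inverse. The map $\delta\mapsto\xi\mathcal L^{-1}e^{-\delta/2}$ preserves the box $[0,\xi\mathcal L^{-1}\mathbf 1]$, so Brouwer's theorem gives a solution in that box.

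The solution is unique. At a positive maximum of the difference of two solutions, the left sides of (8) would differ by a nonnegative amount and the right sides by a negative one. Uniqueness and the box bound show that $\delta$ is continuous in $\xi$ and tends to $0$ as $\xi\to0$.

Also $\xi e^{-\delta_k/2}=\gamma_k\le\delta_k$. So $\delta_k>0$, and $\delta_k\to\infty$ as $\xi\to\infty$. Hence $\sum_{k\ne o}p_ke^{-\delta_k/2}$ moves continuously from $1-p_o>p_o$ to $0$. Fix $\xi$ at which it equals $p_o$. Then $\gamma_o=-\xi$, and

$$\gamma_k^2=\xi^2e^{-\delta_k}\quad\text{for all }k.\tag{9}$$

**The combination step.** Let $\tau_\pm=(1\pm\epsilon)\tau$ and $\eta=\epsilon^2+1/\tau$. The constants below do not depend on small $\epsilon$ or large $\tau$. Put

$$B_k=\log(\Phi_k^{-1/2}\Phi_o\Phi_k^{-1/2}),\qquad B_k^-=B_k-\tau_-\delta_k,\qquad B_k^+=\tau_+\delta_k-B_k.$$

On $\mathcal T_\tau$ we have $0\preceq B_k^\pm\preceq2\epsilon\tau\delta_k$. Monotonicity of the logarithm gives

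$$B_k-\tau_+\delta_\ell\preceq\log(\Phi_k^{-1/2}\Phi_\ell\Phi_k^{-1/2})\preceq B_k-\tau_-\delta_\ell.$$

Averaging over $\ell$ with weights $a_{\ell k}$,

$$\tau_+\gamma_k-B_k^+\preceq V_k\preceq\tau_-\gamma_k+B_k^-.\tag{10}$$

Thus $V_k=\tau\gamma_k(I+E_k)$ with $\|E_k\|\le C\epsilon$, and

$$r(V_k)=\tfrac12\tau^2\gamma_k^2\,W_k,\qquad W_k=I+2E_k+O(\eta).$$

This proves the first claim.

For $k=o$, (10) gives $\|E_o\|\le\epsilon$. For $k\ne o$, it gives

$$1+2\epsilon-C\eta-\frac{2B_k^+}{\tau\gamma_k}\ \preceq\ W_k\ \preceq\ 1-2\epsilon+C\eta+\frac{2B_k^-}{\tau\gamma_k}.$$

Each outer expression is a function of a single matrix, so we may apply the scalar bounds $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$. When $\tau\gamma_k\ge2$, we obtain

$$e^{2\epsilon-C\eta}e^{-B_k^+}\preceq W_k\preceq e^{-2\epsilon+C\eta}e^{B_k^-}.$$

Multiply on both sides by $\Phi_k^{1/2}$, and use (9) and $\Phi_k^{1/2}e^{B_k}\Phi_k^{1/2}=\Phi_o$. With $Y=\frac12\tau^2\xi^2\Phi_o$, this gives

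$$e^{2\epsilon-C\eta-(\tau_++1)\delta_k}\,Y\preceq S_k\preceq e^{-2\epsilon+C\eta-(\tau_-+1)\delta_k}\,Y,\qquad e^{-2\epsilon-C\eta}\,Y\preceq S_o\preceq e^{2\epsilon+C\eta}\,Y.$$

When $S_o$ is compared with $S_k$, the terms $2\epsilon$ cancel:

$$e^{(\tau_-+1)\delta_k-2C\eta}S_k\preceq S_o\preceq e^{(\tau_++1)\delta_k+2C\eta}S_k.\tag{11}$$

Let $\underline\delta=\min_{k\ne o}\delta_k$. Choose $\epsilon$ and then $\tau_0$ so that $2C\eta\le\epsilon\underline\delta/2$.

**The next adaptation step.** We have $S\preceq S+g(q)xx^T\preceq(1+qg(q))S$, and the factor $e^{-\nu}$ is common to all agents. Choose $q_0$ so that $\log(1+qg(q))\le\epsilon\underline\delta/2$ for $q\le q_0$. Then (11) holds for $\boldsymbol\Phi_{t+1}$ with $\epsilon\delta_k$ in place of $2C\eta$. This is the statement $\boldsymbol\Phi_{t+1}\in\mathcal T_{\tau+1}$.

## B. Proofs of the theorems

### B.1. Theorem 5.9

**Upper bounds.** Let $Z_t=\mu(1+e^{m_{t-1}})\max_k|x_{k,t}|^2$. By (2) and Lemma 5.3,

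$$\max_k\|S_{k,t}\|\le e^{-\nu}\max_k\|S_{k,t-1}\|+2e^{Z_t}.$$

Splitting according to whether $\max_k|x_{k,t}|^2>\log^3R$ gives

$$H(R):=\sup_t\Pr\{Z_t>R\}\le Ce^{-c\log^3R}+\sup_t\Pr\Big\{1+e^{m_t}>\frac R{\mu\log^3R}\Big\}.$$

By Lemma 5.5, $H$ decays faster than any power. For Gaussian data and exact adaptation it is at most (7).

If $Z_{t-i}\le R+\nu i/2$ for all $0\le i<t$, then $\max_k\log\|S_{k,t}\|\le R+C$. The complementary event has probability at most $\sum_{i\ge0}H(R+\nu i/2)$, which satisfies the same two bounds as $H$. Since

$$D_t\le C+\sqrt n\,\max\big(m_t,\ \max_k\log\|S_{k,t}\|\big),$$

the moment bounds and the upper bound in (7) follow. The laws of $\boldsymbol S_t$ are tight and the update is continuous, so the Krylov–Bogolyubov theorem gives a steady state.

**Lower bound.** By tightness there is $c_0\in(0,1)$ such that, at each time, $c_0I\preceq S_k\preceq c_0^{-1}I$ for all $k$ with probability at least $1/2$. By the Markov property, it suffices to bound $\Pr\{D_{T+1}>R\}$ from below, uniformly over such initial states, for one $T=T(R)$.

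Let $i(s)$ cycle through $2,\dots,n$. Let $\mathcal E$ be the event that, for all $k$ and $1\le s\le T$,

$$|e_1^Tx_{k,s}|\le e^{-\mu s/2},\qquad|\Pi x_{k,s}-e_{i(s)}|\le1/(2n).$$

The second condition is omitted if $n=1$. Then $\Pr\mathcal E\ge\exp(-K\mu T^2/4-CT)$.

We claim that on $\mathcal E$ all $q_{k,s}$ with $s\le T$ are bounded independently of $T$. Since $S_{k,s}\succeq c_0e^{-\mu s}I$, the $e_1$ component of each sample contributes a bounded amount. For the other components, put $B=n+K$. It suffices to find a fixed $\lambda\in(0,c_0]$ such that $S_{k,s}\succeq\lambda\Pi$ for all $k$ at every multiple $s\le T$ of $B$.

This holds at $s=0$. Suppose it holds at $s\le T-B$. Throughout the next $B$ steps, all estimates dominate

$$M=\tfrac12e^{-\mu B}\big(\lambda\Pi+c_0e^{-\mu s}e_1e_1^T\big).$$

For each $x\in\{x_{1,s+1},\dots,x_{1,s+n-1}\}$ we have $x^TM^{-1}x\asymp1/\lambda$, with constants independent of $\lambda$ and $s$. For small $\lambda$, Lemma 5.4 gives $S_{k,s+B}\succeq c\lambda^{1-w}xx^T$. Equivalently,

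$$x^TS_{k,s+B}^{-1}x\le C\lambda^{w-1}.$$

The $e_1$ component again contributes a bounded amount, so the same estimate holds for $\Pi x$. These $n-1$ vectors form a basis of $e_1^\perp$ with singular values at least $1/2$. Hence $\|\Pi S_{k,s+B}^{-1}\Pi\|\le C\lambda^{w-1}\le1/\lambda$ for small $\lambda$. This means $S_{k,s+B}\succeq\lambda\Pi$ and proves the claim.

Rule (G) does not increase the largest $(1,1)$ entry in the network. Indeed, if all these entries are below $\chi$, then $\chi e_1e_1^T+\Gamma\Pi$ is a common upper bound for large $\Gamma$. So on $\mathcal E$, the numbers $\chi_s=\max_ke_1^TS_{k,s}e_1$ satisfy

$$\chi_s\le e^{-\mu}(\chi_{s-1}+Ce^{-\mu s}),\qquad\text{whence}\qquad\chi_T\le CTe^{-\mu T}.$$

With a fixed positive probability, $|e_1^Tx_{1,T+1}|\ge1$. Cauchy–Schwarz then gives $q_{1,T+1}\ge1/\chi_T$, and (4) gives $D_{T+1}\ge ce^{\mu T}/T-CT$. For $T=\lceil(\log R+2\log\log R)/\mu\rceil$ and large $R$, this exceeds $R$. The bound on $\Pr\mathcal E$ now yields (7).

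### B.2. Theorem 5.10

**Part 1.** Apply Lemma 5.7 to the initial state with $\theta\in(\theta_*,\beta)$. Samples near zero have positive probability, so $\Pr\{\boldsymbol S_{t_0}\in\mathcal U\}>0$ by continuity. By (4), $h_t\ge h_{t_0+2}-\mu nt$ for $t\ge t_0+2$. For each such $t$ we obtain $\Pr\{D_t>R\}\ge cR^{-\theta}$ for large $R$. Thus $\mathbb ED_t^\beta=\infty$.

**Part 2.** Apply Lemma 5.7 to a state in the support of $\pi$. Continuity and invariance give $\pi(\mathcal U)>0$. Start the chain from $\pi$ and let $T=\lfloor R/(\mu n)\rfloor$. For even $t$ with $0\le t\le T-2$, set

$$\mathcal E_t=\{\boldsymbol S_t\in\mathcal U,\ h_{t+2}\ge2R\}.$$

On $\mathcal E_t$, (4) gives $h_s\ge R$ for $t+2\le s\le T$. Once $R>\max_{\mathcal U}h$, these events are therefore disjoint, and each implies $h_T\ge R$. Hence, for large $R$,

$$\pi\{h\ge R\}\ge\lfloor T/2\rfloor\,\pi(\mathcal U)\,(2R)^{-\theta}\ge cR^{1-\theta}.$$

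By (4), the same lower bound holds for $D$, with another constant.

**Part 3.** If $\theta_*<1$, Part 2 with $\theta<1$ would give probabilities above one. So no steady state exists.

The last assertion follows by a standard argument. Let $\mathcal P$ be the transition kernel and $\pi_t=\frac1t\sum_{s=1}^t\delta_{\boldsymbol S_s}$. By the martingale law of large numbers and separability, almost surely $\pi_t(\mathcal Pf)-\pi_t(f)\to0$ for all continuous $f$ of compact support.

Let $\pi$ be a vague limit point of $\pi_t$. For $f\ge0$, the function $\mathcal Pf$ is continuous and nonnegative, so $\pi(\mathcal Pf)\le\pi(f)$. The finite measures $\pi\mathcal P$ and $\pi$ have equal mass, so they coincide. As there is no steady state, $\pi=0$. Hence $\pi_t\{D\le R\}\to0$ for every $R$.

### B.3. Theorem 5.12

Fix an initial state and use the notation of Lemma 5.8. For large $\tau$, put $H_k=\tau(1+\max_\ell\delta_\ell-\delta_k)$.

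**Entering the trap.** At times $i=1,\dots,n$, choose $x_{k,i}$ parallel to $e_i$ so that

$$g(q_{k,i})\,x_{k,i}x_{k,i}^T=e^{H_k}e_ie_i^T.$$

This is possible by the intermediate value theorem. By induction over these $n$ steps, all eigenvalues lie in $[c,e^{C\tau}]$, so $\|V_k\|\le C\tau$ and $\frac12I\preceq r(V_k)\preceq C\tau^2I$. It follows that

$$c\,e^{H_k}I\preceq\Phi_{k,n}\preceq C\tau^{2n}e^{H_k}I.$$

Since $H_o-H_k=\tau\delta_k$, for large $\tau$ the point $\boldsymbol\Phi_n$ lies in the interior of $\mathcal T_\tau$, and $\Phi_{k,n}\succ q_0^{-1}I$ for all $k$. By continuity, this remains true for all nearby initial states and samples. The trap is thus entered with a probability that is bounded below near the given initial state.

**Remaining in the trap.** Take $\tau\ge\tau_0$ large enough that the constant $c$ of Lemma 5.8 satisfies $c\tau^2e^{-\nu}\ge2$. The event

$$\{|x_{k,n+i}|^2\le2^i\text{ for all }k\text{ and all }i\ge1\}$$

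is independent of the earlier samples and has positive probability by Assumption 5.2. On it, Lemma 5.8 and induction give

$$S_{k,n+i-1}\succeq2^iq_0^{-1}I,\qquad q_{k,n+i}\le q_0,\qquad\boldsymbol\Phi_{n+i}\in\mathcal T_{\tau+i}.$$

Moreover, $S_{k,n+i}$ lies between $c(\tau+i)^2S_{k,n+i-1}$ and $C(\tau+i)^2S_{k,n+i-1}$. This gives the growth $(t!)^2e^{O(t)}$ with positive probability.

**Almost sure divergence.** We have shown that $f(\boldsymbol S)=\Pr\{D_t\to\infty\mid\boldsymbol S_0=\boldsymbol S\}$ is bounded away from zero near every state, and hence on every compact set. By Lévy's zero–one law, $f(\boldsymbol S_t)$ converges almost surely to the indicator of $\{D_t\to\infty\}$. If $D_t\not\to\infty$, the chain returns to some compact set infinitely often, so the limit cannot be zero. Therefore $D_t\to\infty$ almost surely.

## C. Discussion on the limitations

- The results concern one centered Gaussian component. Unknown means and mixtures are not treated.
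- Theorem 5.10 gives lower bounds only. For Gaussian data with $\theta_*\ge1$, we determine neither whether a steady state exists nor whether $\theta_*$ is the exact exponent.
- The instabilities start from rare events, and we do not estimate the waiting time, which may be extremely long for small step sizes. They are consistent with good behavior in finite experiments and with theorems that assume bounded iterates. We report no numerical experiments.
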